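# When Is the Extreme Learning Machine Feasible Without Truncation? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—An extreme learning machine (ELM) draws its $n$ hidden neurons at random and fits the output weights to $m$ samples by least squares. The feasibility theorems of Liu, Lin, Fang, and Xu concern a truncated version of its output. We study the output itself, for the usual analytic activations and any fixed bounded weight density of bounded support. The answer depends on one number $D\ge d$ attached to the $d$-dimensional input distribution, with $D=2d$ on a cube and $D=d+1$ on a ball. We prove the following: 1) the risk explodes at the width $m^{d/D}$, which on a cube is $\sqrt m$ in every dimension, although the hidden layer output matrix has full rank; 2) for targets of smoothness $r$, the smallest risk over all widths and all Tikhonov parameters is $m^{-2r/\max\{2r+d,D\}+o(1)}$, so ELM attains the minimax exponent exactly when $2r+d\ge D$, and with Gaussian inputs its rate is only logarithmic; and 3) for the sigmoid on a cube and $r<d/2$, the smallest range of the random weights that restores the minimax exponent is $m^{(d-2r)/(d(2r+d))}$.**

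***Index Terms*—Extreme learning machine (ELM), feasibility, generalization capability, random features, Runge phenomenon.**

## I. Introduction

A LEARNING system is useful only if the function that it actually outputs generalizes well. The extreme learning machine (ELM) [1], like random feature regression [2], fixes the hidden layer of a feedforward network at random. It then computes the output weights from the hidden layer output matrix $H$, by the Moore–Penrose inverse or by Tikhonov regularization. In its most common form, the activation is the sigmoid and the hidden parameters are uniform on $[-1,1]$.

Liu, Lin, Fang, and Xu [3] asked whether this shortcut costs any generalization capability. For three kinds of activations and smoothness $0<r\le1$, they showed that about $m^{d/(2r+d)}$ neurons give the minimax rate $m^{-2r/(2r+d)}$ up to a logarithm. Their estimates are for the output truncated to $[-M,M]$, a step that the algorithm does not contain. In their experiments the test error of the sigmoid ELM grows once the width leaves a moderate range, which they attributed to a loss of rank of $H$. They ended by asking how the random assignment affects the performance.

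Much has been learned since. Sharp approximation rates are now available for fixed and random smooth features [4]–[6]. Optimal rates for ridge regression hold under source or embedding conditions [7], [8], and for the Gaussian kernel of fixed bandwidth when $r>d/2$ [9]. In high dimension, or under concentration hypotheses on the features, the risk has its singularity at $n=m$ [10], [11]. Interpolation by Gaussian kernels is known to overfit badly [12]. These works do not determine the width at which ELM fails in fixed dimension, or its best possible rate.

The closest results come from numerical analysis. Cohen, Davenport, and Leviatan [13] gave a sufficient sample size for stable least squares in terms of the Christoffel function. Building on [14], Platte, Trefethen, and Kuijlaars [15] showed that exponentially accurate approximation from equispaced points on an interval must be exponentially unstable. Other univariate nodes are treated in [16], and radial basis functions in [17]. We borrow their idea of feeding a method a polynomial that is small at all the nodes. We also use the observation, developed for smooth kernels in [18], that a regularized fit is nearly a polynomial of low degree.

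Three questions remain.

(Q1) How many hidden neurons can ELM use before its risk explodes?

(Q2) With the best width and the best Tikhonov parameter, when does ELM attain the minimax rate?

(Q3) When it does not, how must the random assignment be changed?

We answer all three with matching upper and lower exponents. In particular, on a cube of dimension $d\ge3$, the standard untruncated ELM is polynomially suboptimal throughout the range $0<r\le1$ studied in [3].

Section II describes the model. Sections III, IV, and V answer (Q1), (Q2), and (Q3), respectively. Section VI concludes the paper.

## II. The Untruncated ELM: Model and Algorithm

Let $(x_j,y_j)_{j=1}^m$ be independent samples from a distribution $\rho$ on $\mathbf R^d\times\mathbf R$. Write $\rho_X$ for the input distribution, $f_\rho$ for the regression function, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$. We assume $|y|\le M$ and $\operatorname{Var}(y|x)\ge v_0$, where $0<v_0<M^2$.

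For $r=k+q$ with $k$ an integer and $0<q\le1$, a function on $\mathbf R^d$ is *$r$-smooth* if its derivatives of order $k$ are $q$-Hölder with a fixed constant. The minimax rate for such targets is $m^{-2r/(2r+d)}$ [19].

Put $X=[-1,1]^d$. We write $\|\cdot\|_X$ for the supremum norm on $X$, $\|\cdot\|_\infty$ for that on the support of $\rho_X$, and $|\cdot|$ for the Euclidean norm. The space of polynomials of total degree at most $s$ is $\mathcal P_s$. Positive constants $c,C$ may change from line to line, and never depend on $m$, $n$, or $\lambda$.

### A. Algorithm

Given a hidden node $\phi(\beta,x)$, a distribution $\mu$ on $\mathbf R^l$, a width $n$, and $\lambda\ge0$:

*Step 1:* Take the first $n$ terms of an i.i.d. sequence $\beta_i\sim\mu$ that is independent of the sample.

*Step 2:* Form the $m\times n$ matrix $H=(\phi(\beta_i,x_j))_{j,i}$.

*Step 3:* With $|\alpha|_*=\sqrt n\,|\alpha|$, compute
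$$\hat\alpha=\arg\min_\alpha\ \frac1m|H\alpha-\mathbf y|^2+\lambda|\alpha|_*^2,$$
where $\hat\alpha=H^\dagger\mathbf y$ if $\lambda=0$.

The output is $f_{n,\lambda}=g_{\hat\alpha}$, where $g_\alpha=\sum_{i\le n}\alpha_i\phi(\beta_i,\cdot)$. The functions $g_\alpha$ form a space $V_n$. The factor $\sqrt n$ only rescales $\lambda$, and it ensures $\sum_i|\alpha_i|\le|\alpha|_*$. The singular value decomposition of $H$ gives
$$|H\hat\alpha|\le|\mathbf y|,\qquad \lambda|\hat\alpha|_*^2\le|\mathbf y|^2/m, \tag{1}$$
and, when $\mathbf y=H\alpha$,
$$|\hat\alpha|_*\le|\alpha|_*,\qquad |H(\hat\alpha-\alpha)|^2\le m\lambda|\alpha|_*^2. \tag{2}$$

We measure the risk of a single draw of the inputs and the hidden layer:
$$\mathcal R(n,\lambda)=E\big[\|f_{n,\lambda}-f_\rho\|_\rho^2\ \big|\ (x_j),(\beta_i)\big].$$
The map $S:\mathbf y\mapsto f_{n,\lambda}$ from $\mathbf R^m$ to $L^2(\rho_X)$ is linear. Its Hilbert–Schmidt and operator norms therefore satisfy
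$$\mathcal R(n,\lambda)\ge v_0\|S\|_{\rm HS}^2\ge v_0\|S\|^2. \tag{3}$$
The two tuning parameters will act through the *resolution*
$$s(n,\lambda)=\min\{n^{1/d},\ \log(e+1/\lambda)\},\qquad s(n,0)=n^{1/d}.$$

"With high probability" (w.h.p.) means that the probability over $(x_j)$ and $(\beta_i)$ tends to one as $m\to\infty$. Random terms $o(1)$ tend to zero in probability.

### B. Assumptions

(A1) The distribution $\mu$ has a bounded density and bounded support.

(A2) The node $\phi$ is real analytic on $\mathbf R^l\times\mathbf R^d$. There is a constant $A$ such that every monomial of degree $k$ in $x$ equals $a\,\partial_\beta^\eta\phi(\beta,x)$ for some $|\beta|\le A$, some derivative of order at most $A(k+1)$, and some $|a|\le(k+2)^{A(k+1)}$.

For $\phi=\sigma(w\cdot x+b)$, differentiation in $w$ at $w=0$ gives $\sigma^{(k)}(b)$ times any monomial of degree $k$. So (A2) holds if $\sigma$ is analytic and $\max_{|b|\le1}|\sigma^{(k)}(b)|\ge c^{k+1}$ for all $k$.

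For the sigmoid $\sigma(t)=1/(1+e^{-t})$, the derivative $\sigma^{(k)}$ is a polynomial in $\sigma$ of degree $k+1$ with leading coefficient $\pm k!$. Chebyshev's lower bound for monic polynomials then gives the condition. The same argument covers tanh and softplus. Applied to the polynomial factors of the derivatives, it covers the Gaussian, erf, GELU, and arctangent. Sine, cosine, and the exponential are immediate.

(A3) The distribution $\rho_X$ is supported in $X$. It has a density that lies in $L^{1+\epsilon}$ for some $\epsilon>0$ and is bounded below on some cube $Q\subset X$. The following limit exists and is finite:
$$D=\lim_{s\to\infty}\frac{\log\Lambda(s)}{\log s},\qquad \Lambda(s)=\max_{0\ne p\in\mathcal P_s}\frac{\|p\|_\infty^2}{\|p\|_\rho^2}.$$

This $D$ is the exponent in Nikolskii's inequality. Since $\Lambda(s)\ge\dim\mathcal P_s$, we have $D\ge d$. A density between two positive constants has $D=2d$ on a convex polytope and $D=d+1$ on a ball [20]. The density proportional to $\prod_i(1-(x^{(i)})^2)^{a-1}$, $a\ge1/2$, has $D=2ad$, by the endpoint values of Jacobi polynomials.

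## III. How Many Hidden Neurons Can ELM Afford?

In this section we assume (A1)–(A3). We first show that ELM behaves like polynomial regression of degree about $s(n,\lambda)$. We then find the degree at which a polynomial can be large while being tiny on the sample.

### A. Known Tools

*Lemma 1 ([13, Th. 1]):* Let $V$ be a finite-dimensional space, independent of the sample, on which $\|g\|_\infty^2\le\Lambda\|g\|_\rho^2$. With probability at least $1-2(\dim V)e^{-cm/\Lambda}$, all $g\in V$ satisfy $\|g\|_\rho^2\le\frac2m\sum_jg(x_j)^2$.

The Remez inequality [21] states that, for $p\in\mathcal P_s$ and measurable $E\subset X$,
$$\|p\|_X\le(C/\operatorname{vol}E)^s\sup_E|p|. \tag{4}$$

For a real cube $B$, let $B_\delta$ be its complex $\delta$-neighborhood.

*Lemma 2:* Let $Q\subset B$ be cubes, and let $F$ be holomorphic with $|F|\le1$ on $B_{2\delta}$. There are $c,C,\theta>0$, depending only on $B,Q,\delta$, with the following properties for $K\ge1$.

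a) The Chebyshev expansion of $F$, cut at total degree $k$, is within $Ce^{-ck}$ of $F$ on $B$.

b) If $\sup_{B_\delta}|F|\ge e^{-K}$, then $\operatorname{vol}\{z\in B:|F(z)|\le e^{-tK}\}\le Ce^{-ct}$ for $t>0$.

c) If $Y\subset Q$ meets every subcube of $Q$ of side $1/K$, then $\sup_B|F|\le C(\sup_Y|F|+e^{-K})^\theta$.

*Proof:* Part a) is Bernstein's theorem. For every fixed cube $Q'\subset B$, the two-constants theorem [22] gives $\theta'>0$ with
$$\sup_{B_\delta}|F|\le\big(\sup_{Q'}|F|\big)^{\theta'}. \tag{5}$$

For b), divide $B$ into cubes of diameter at most $\delta/3$. By (5), each contains a point $z_0$ with $|F(z_0)|\ge e^{-CK}$. Apply Cartan's minimum modulus theorem [23, Lecture 11] on each line through $z_0$. For $0<\eta<1/2$, it gives $\log|F|\ge-CK\log(1/\eta)$ within distance $\delta/3$ of $z_0$, outside a set of length $C\eta$. Integration in polar coordinates proves b).

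For c), we use [24, Lemma 1]. It gives a constant $a$, depending only on the dimension, such that if a cube is divided into at least $a(k+1)$ equal parts per side and $Y$ meets every part, then each $p\in\mathcal P_k$ is bounded on the cube by $e^{a(k+1)}$ times its supremum on the points of $Y$ there. Fix $Q'\subset Q$ so small that the Taylor polynomial of $F$ of degree $k$ has error at most $Ce^{-2ak}$ on $Q'$. Then
$$\sup_{Q'}|F|\le C\big(e^{ak}\sup_Y|F|+e^{-ak}\big)\qquad(k+1\le cK).$$
Optimize over $k$ and apply (5). ∎

### B. ELM Behaves Like Polynomial Regression

Fix a cube $B\subset\mathbf R^l$ containing the support of $\mu$ and the ball of radius $A$. Fix $\delta$ such that $\phi$ is holomorphic and bounded on $B_{2\delta}\times X_{2\delta}$. For a signed measure $\nu$ on $X$, with total variation $\|\nu\|$, put
$$F_\nu(\beta)=\int\phi(\beta,x)\,d\nu(x).$$
The coefficients of $p\in\mathcal P_s$ have absolute sum at most $C^s\|p\|_X$. Hence (A2) and Cauchy's estimates give, for $s\ge2$,
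$$\Big|\int p\,d\nu\Big|\le s^{Cs}\,\|p\|_X\sup_{B_\delta}|F_\nu|. \tag{6}$$

*Lemma 3:* For large $K$, the following holds with probability at least $1-2^{-K}$. For every $n\ge CK^d$ and every polynomial $p$ of degree at most $K/\log K$ with $\|p\|_X\le1$, there is $\alpha\in\mathbf R^n$ with
$$\|g_\alpha-p\|_X\le e^{-K},\qquad|\alpha|_*\le e^{CK}.$$

*Proof:* Let $a$ be a large constant. By Lemma 2a), each node $\phi(\beta,\cdot)$, $\beta\in B$, is within $e^{-aK}$ on $X$ of a function $\tilde\phi(\beta)$ in one space of dimension $N$, where $K\le N\le C(aK)^d$. The map $\tilde\phi$ is continuous.

We use a sample compression argument, as in [25]. Consider a batch of $20N$ neurons. For a set $I$ of at most $N$ of its indices, let
$$E_I=\Big\{\beta\in B:\ \tilde\phi(\beta)=\sum_{i\in I}c_i\tilde\phi(\beta_i)\text{ for some }|c_i|\le1\Big\}.$$
Choose a basis of maximal volume among the vectors $\tilde\phi(\beta_i)$. By Cramer's rule, its set $E_I$ contains the whole batch. The probability that some $E_I$ with $\mu(E_I)<1/2$ contains the whole batch is at most
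$$\sum_{j\le N}\binom{20N}{j}2^{-19N}\le(20e)^N2^{-19N}\le2^{-13N}.$$
Outside this event some $E_I$ has volume at least $c$, and we call the batch good.

Take a good batch and $\|\nu\|=1$. Suppose that $|F_\nu(\beta_i)|\le e^{-aK}$ throughout the batch. Then $|F_\nu|\le(2N+1)e^{-aK}$ on $E_I$. Lemma 2b), with a fixed large $t$, forces
$$\sup_{B_\delta}|F_\nu|\le Ce^{-caK}, \tag{7}$$
where $c$ does not depend on $a$. By (6), $|\int p\,d\nu|\le e^{-K}$ once $a$ is large. Without the supposition we still have $|\int p\,d\nu|\le1$. Thus, for all $\nu$,
$$\Big|\int p\,d\nu\Big|\le e^{-K}\|\nu\|+e^{aK}\max_i|F_\nu(\beta_i)|.$$
By the Hahn–Banach theorem in $C(X)$, $p$ is within $e^{-K}$ of a network on this batch with $\sum_i|\alpha_i|\le e^{aK}$.

Finally, split the sequence of neurons into consecutive batches. With probability at least $1-\sum_{q\ge1}2^q2^{-13Nq/2}\ge1-2^{-K}$, at least half of the first $q$ batches are good, for every $q$. Average the networks over the good batches among the first $n$ neurons. This keeps the error bound and gives $|\alpha|_*\le2\sqrt{20N}\,e^{aK}$. ∎

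Put $K_m=m^{1/d}/\log^2m$. A union bound over a grid shows that w.h.p. the sample meets every subcube of $Q$ of side $1/K_m$.

*Lemma 4:* Let $0<\tau'<\tau\le1/d$. W.h.p. the following holds for all $(n,\lambda)$ with $s(n,\lambda)\ge m^\tau$. For each polynomial $P$ of degree at most $m^{\tau'}$ with $\|P\|_\rho\le1$, there is $\mathbf u\in\mathbf R^m$ with
$$\max_j|u_j-P(x_j)|\le e^{-m^{\tau'}},\qquad\|S\mathbf u-P\|_X\le e^{-m^{\tau'}}.$$

*Proof:* By (A3) and (4), $\|P\|_X\le\exp(Cm^{\tau'})$. Apply Lemma 3 with $K=m^{(\tau+\tau')/2}$. We obtain $\|g_\alpha-P\|_X\le e^{-K/2}$ and $|\alpha|_*\le e^{CK}$. Put $\mathbf u=H\alpha$.

By (2), $S\mathbf u-g_\alpha$ is bounded by $C|\alpha|_*$ on $X_{2\delta}$, and by $\sqrt{m\lambda}\,|\alpha|_*$ at the sample points. Lemma 2c) gives
$$\|S\mathbf u-g_\alpha\|_X\le C|\alpha|_*\big(\sqrt{m\lambda}+e^{-K_m}\big)^\theta. \tag{8}$$
Since $\lambda\le2e^{-m^\tau}$, this is at most $e^{-K}$ for large $m$. ∎

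The next lemma goes in the opposite direction. Its first part is a quantitative form, for analytic nodes, of the rank argument in [3, Th. 4].

*Lemma 5:* Put $k(s)=\lceil Cs\log^2m\rceil$ with $C$ large. W.h.p. the following hold, with distances taken in $\|\cdot\|_X$.

a) For all $n\le m$, the leading $n\times n$ block $H_n$ of $H$ is invertible, and $\|H_n^{-1}\|\le\exp(Cn^{1/d}\log^2m)$.

b) For all $n\le m$, each $g\in V_n$ is within $\exp(-n^{1/d}\log^2m)\|g\|_\infty$ of $\mathcal P_{k(n^{1/d})}$.

c) If $s=s(n,\lambda)\le m^{1/d}$ and $\mathbf y\in[-M,M]^m$, then $f_{n,\lambda}$ is within $\exp(-\log^2m)$ of $\mathcal P_{k(s)}$.

*Proof:* Fix $n\le m$, and take $2\le s\le Cn^{1/d}$ with $\dim\mathcal P_s\ge n$. For $j\le n$, choose $p_j\in\mathcal P_s$ with $\|p_j\|_X=1$ that vanishes at the other points among $x_1,\dots,x_n$ and depends only on them. By (4) and the integrability of the density, $|p_j(x_j)|\ge m^{-Cs}$ with probability at least $1-m^{-3}$. Suppose this holds for all $j$.

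For $i\le n$, choose a unit vector $\nu$ orthogonal to the other columns of $H_n$, independently of $\beta_i$. Regard $\nu$ as a measure on $x_1,\dots,x_n$. Some coordinate has $|\nu_j|\ge n^{-1/2}$, so (6) applied to $p_j$ gives $\sup_{B_\delta}|F_\nu|\ge m^{-Cs}$. By Lemma 2b) with $t=C\log m$,
$$|F_\nu(\beta_i)|\ge\exp(-Cs\log^2m)$$
with probability at least $1-m^{-3}$. This is a lower bound for the distance from column $i$ to the span of the others. The reciprocals of these distances are the norms of the rows of $H_n^{-1}$. A union bound over $(n,j)$ and $(n,i)$ proves a).

By a), each $g\in V_n$ is bounded on $X_{2\delta}$ by $\exp(Cn^{1/d}\log^2m)\|g\|_\infty$. So b) follows from Lemma 2a).

In c), we have $|\hat\alpha|_*\le\exp(Cs\log^2m)$. This follows from a) and the first part of (1) if $s=n^{1/d}$, and from the second part of (1) otherwise. Apply Lemma 2a) again. ∎

### C. The Critical Width

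Lemma 1 says that the sample controls $\mathcal P_s$ as long as $\Lambda(s)\ll m$. We now show that this control is lost exponentially fast beyond that degree.

*Lemma 6:* Let $1/D<\tau\le1/d$ and $0<\kappa<(\tau D-1)/(D-d)$. There is $\tau'\in(\kappa,\tau)$ such that w.h.p. some polynomial $P$ of degree at most $m^{\tau'}$ satisfies
$$m^{-C}\le\|P\|_\rho\le1,\qquad\max_j|P(x_j)|\le\exp(-m^\kappa/3).$$

*Proof:* The condition on $\kappa$ allows us to choose $a$ with $0<(1-d\kappa)/D<a<\tau-\kappa$. Put
$$t=\lceil m^a\rceil,\qquad k=\lceil m^\kappa\rceil,\qquad u=\lceil k/\log^2m\rceil.$$
Fix $p\in\mathcal P_t$ with $\|p\|_\infty=1$ and $\|p\|_\rho^2=1/\Lambda(t)$.

The expected number of sample points with $|p(x_j)|>1/2$ is at most $4m/\Lambda(t)=m^{1-aD+o(1)}$. This is $o(\dim\mathcal P_u)$, because $1-aD<d\kappa$. So w.h.p. some $q\in\mathcal P_u$ with $\|q\|_X=1$ vanishes at all these points. Then $|qp^k|\le2^{-k}$ on the whole sample.

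Let $E$ be the part of the support of $\rho_X$ where $|p|\ge3/4$. With $i=\lceil\log^2m\rceil$, the definition of $\Lambda$ applied to $p^i$ gives
$$1\le\Lambda(it)\big(\rho_X(E)+(3/4)^{2i}\big).$$
Hence $\rho_X(E)\ge m^{-C}$, and $\operatorname{vol}E\ge m^{-C}$ by Hölder's inequality. By (4), $\sup_E|q|\ge m^{-Cu}=e^{-o(k)}$. Therefore $\|qp^k\|_\infty\ge(3/4)^ke^{-o(k)}$.

Take $P=qp^k/\|qp^k\|_\infty$. On the sample it is bounded by $(2/3)^ke^{o(k)}\le e^{-k/3}$. Its degree is at most $Cm^{a+\kappa}$, and $\|P\|_\rho^2\ge1/\Lambda(\deg P)\ge m^{-C}$. Any $\tau'\in(a+\kappa,\tau)$ will do. ∎

*Theorem 1:* Assume (A1)–(A3).

1) Let $0<\tau<1/D$ and $n=\lceil m^{\tau d}\rceil$. If $f_\rho$ is $r$-smooth, then w.h.p.
$$\mathcal R(n,0)\le C\big(n^{-2r/d}\log^{2r}n+n/m\big).$$

2) Let $1/D<\tau\le1/d$ and $0<\kappa<(\tau D-1)/(D-d)$. Then w.h.p., simultaneously for all $(n,\lambda)$ with $s(n,\lambda)\ge m^\tau$,
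$$\mathcal R(n,\lambda)\ge\exp(m^\kappa).$$

3) Let $\rho_X$ be uniform on $X$, and $n=\lceil m^{\tau d}\rceil$ with $\tau>1/(2d)$. Then
$$\log\mathcal R(n,0)=\Big(\frac{\min\{n,m\}^2}{m}\Big)^{1/d}m^{o(1)}.$$

*Proof:* 1) Lemma 5b) concerns the hidden layer alone. With $k=k(n^{1/d})$ and $\varepsilon=\exp(-n^{1/d}\log^2m)$, it gives, for $g\in V_n$,
$$\|g\|_\infty\le\Lambda(k)^{1/2}\big(\|g\|_\rho+\varepsilon\|g\|_\infty\big)+\varepsilon\|g\|_\infty.$$
Thus $\|g\|_\infty^2\le4\Lambda(k)\|g\|_\rho^2$. Since $\Lambda(k)=m^{\tau D+o(1)}$ and $\tau D<1$, the conclusion of Lemma 1 holds for $V_n$ w.h.p.

Jackson's theorem and Lemma 3, with $K=cn^{1/d}$, give $g\in V_n$ with
$$\|g-f_\rho\|_X\le\varepsilon_n:=Cn^{-r/d}\log^rn. \tag{9}$$
The fitted values are the orthogonal projection of $\mathbf y$ onto a space of dimension at most $n$. So $\frac1m\sum_j(f_{n,0}-g)(x_j)^2$ has conditional expectation at most $\varepsilon_n^2+M^2n/m$. Lemma 1 and (9) finish the proof.

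2) Apply Lemma 6 with a slightly larger $\kappa'$, and then Lemma 4. We obtain $\mathbf u$ with
$$|\mathbf u|\le2\sqrt m\exp(-m^{\kappa'}/3),\qquad\|S\mathbf u\|_\rho\ge m^{-C}.$$
The assertion follows from (3).

3) The lower bound is 2) with $D=2d$. For the upper bound, suppose first that $\tau\ge1/d$. Then $n\ge m$, and the minimum norm solution satisfies $|\hat\alpha|\le\|H_m^{-1}\||\mathbf y|$. Lemma 5a) gives the claim.

Now let $\tau<1/d$, and put $u=m^\kappa$ with $2\tau-1/d<\kappa<\tau$. Take $g\in V_n$ with $\|g\|_X=1$. By Lemma 5b), it is within $e^{-m^\tau}$ of some $P\in\mathcal P_k$, where $k=m^{\tau+o(1)}$. Let $J\subset X$ be a cube of side $h=(u/k)^2$ containing a maximum point of $|g|$.

The Bernstein–Walsh inequality, applied in each variable, gives $|P|\le2e^{Ck\sqrt h}=2e^{Cu}$ on $J_{2h}$. Rescale $J$ to a unit cube and apply Lemma 2c):
$$e^{-Cu}\le C\big(\max_j|P(x_j)|+e^{-hK_m}\big)^\theta.$$
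Here $hK_m/u=m^{\kappa+1/d-2\tau+o(1)}\to\infty$, and $u=o(m^\tau)$. Hence $\max_j|g(x_j)|\ge e^{-Cu}$. By homogeneity and (1), $\|f_{n,0}\|_X\le M\sqrt m\,e^{Cu}$. Let $\kappa$ decrease to $2\tau-1/d$. ∎

Thus the critical width is $m^{d/D}$. By Lemma 5a), the explosion occurs while $H$ has full rank. By part 2), no amount of overparameterization cures it.

## IV. When Is ELM Feasible?

### A. Main Results

Call an $r$-smooth function *exactly $r$-smooth* if, on every cube, its $L^2$ distance from $\mathcal P_k$ is at least $k^{-r-o(1)}$. An example is
$$f(x)=c\sum_{j\ge1}j^{-2}2^{-jr}\cos(2^jx^{(1)}).$$
To see this, test against $\psi(x)\cos(2^jx^{(1)})$, where $\psi\ge0$ is a smooth bump inside the cube and $2^j\asymp k^{1+\epsilon}$. The pairing with $f$ is at least $cj^{-2}2^{-jr}$. The pairing with a polynomial of degree $k$ and bounded $L^2$ norm is smaller than every power of $k$, by integration by parts and Bernstein's inequality.

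*1) Bounded Inputs:*

*Theorem 2:* Assume (A1)–(A3), and let $f_\rho$ be exactly $r$-smooth. Then
$$\inf_{n\ge1,\ \lambda\ge0}\mathcal R(n,\lambda)=m^{-\frac{2r}{\max\{2r+d,\,D\}}+o(1)}.$$
In particular, ELM attains the minimax exponent if and only if $2r+d\ge D$. The upper bound holds for every $r$-smooth target, with $\lambda=0$.

*Proof:* Put $\tau_0=1/\max\{2r+d,D\}$. Theorem 1, part 1), with $\tau$ increasing to $\tau_0$, gives the upper bound.

For the lower bound fix $\tau\in(\tau_0,1/d)$. If $s(n,\lambda)\le m^\tau$, then Lemma 5c) and the assumption on $f_\rho$ give, for every $\mathbf y\in[-M,M]^m$,
$$\|f_{n,\lambda}-f_\rho\|_\rho^2\ge m^{-2r\tau-o(1)}. \tag{10}$$

Suppose instead that $s(n,\lambda)\ge m^\tau$. If $D\ge2r+d$, the risk exceeds one by Theorem 1, part 2).

If $D<2r+d$, take an $L^2(\rho_X)$-orthonormal basis $p_1,\dots,p_N$ of the polynomials of degree at most $m^{\tau_0}$. Let $\mathbf u_i$ be the vectors from Lemma 4. Markov's inequality for $\sum_{i,j}p_i(x_j)^2$ gives $\sum_i|\mathbf u_i|^2\le Nm\log m$ w.h.p. Hence
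$$\frac N2\le\sum_i\langle S\mathbf u_i,p_i\rangle_\rho\le(Nm\log m)^{1/2}\|S\|_{\rm HS}.$$
By (3), $\mathcal R(n,\lambda)\ge cN/(m\log m)=m^{-2r\tau_0-o(1)}$.

All these bounds hold simultaneously in $(n,\lambda)$. Let $\tau$ decrease to $\tau_0$. ∎

On a cube the condition is $r\ge d/2$, and below it the best rate is $m^{-r/d}$. On a ball the condition is $r\ge1/2$.

*2) Gaussian Inputs:*

*Theorem 3:* Let $\phi=\sigma(w\cdot x+b)$ satisfy (A2), with $\sigma$ holomorphic and bounded in a strip about the real axis. Let $\mu$ be uniform on $[-1,1]^{d+1}$, and let $\rho_X=N(0,I_d)$. Then w.h.p. $\mathcal R(n,\lambda)\ge m^{\log m}$ whenever $s(n,\lambda)\ge\log^6m$. If $f_\rho$ is exactly $r$-smooth, then w.h.p.
$$\inf_{n\ge1,\ \lambda\ge0}\mathcal R(n,\lambda)\ge(\log m)^{-17r}.$$

*Proof:* Put $T=\sqrt{2\log m}$, $L=T+2$, $k=\lceil\log^3m\rceil$, and $K=\log^4m$. W.h.p. the sample lies in $[-T,T]^d$. The polynomial $P(x)=(x^{(1)}/L)^k$ is bounded there by $(T/L)^k$. It is at least $((T+1)/L)^k$ on
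$$\Omega=[T+1,T+2]\times[0,1]^{d-1},\qquad\rho_X(\Omega)\ge m^{-2}.$$

Consider the neurons with $w\in[-1/L,1/L]^d$. In the variable $x/L$, their parameters are again i.i.d. with law $\mu$. By Chernoff's bound, w.h.p. they make up a fraction at least $L^{-d}/2$ of the first $n$ neurons, for all $n\ge\log^{6d}m$. Lemma 3 gives $\alpha$ with $|\alpha|_*\le e^{CK}$ and $|g_\alpha-P|\le e^{-K}$ on $[-L,L]^d$.

Put $\mathbf u=H\alpha$, and repeat the proof of (8) with the cubes
$$B'=[T-2,T+2]\times[-2,2]^{d-1},\qquad Q'=[T-2,T-1]\times[0,1]^{d-1}.$$
The constants do not depend on $T$, because $\sigma$ is bounded in a strip. The density on $Q'$ is at least $ce^T/m$, so w.h.p. the sample meets each of its subcubes of side $\log^{-6}m$. Hence $|S\mathbf u-g_\alpha|\le e^{-K}$ on $B'$ when $s(n,\lambda)\ge\log^6m$. Since $e^{-K}=o((T/L)^k)$,
$$\|S\|\ge cm^{-3/2}(1+1/T)^k\ge\exp(c\log^{5/2}m).$$
With (3), this proves the first assertion.

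If $s(n,\lambda)\le\log^6m$, run the proof of Lemma 5 with the sample points that fall in $X$, of which there are w.h.p. at least $cm$. It shows that on $X$ the estimator is within $\exp(-c\log^2m)$ of a polynomial of degree $C\log^8m$. Its squared error is therefore at least $(\log m)^{-16r-o(1)}$. ∎

### B. Remarks

1) *Truncation changes the exponent.* Let $\pi_M$ be truncation to $[-M,M]$. Combining (9) with [19, Th. 11.3], as in [3], gives
$$E\|\pi_Mf_{n,0}-f_\rho\|_\rho^2\le C\big(n^{-2r/d}\log^{2r}n+n\log m/m\big)$$
for every $\rho_X$ on $X$. When $D>2r+d$, truncation thus achieves a rate that no Tikhonov parameter can achieve.

2) *The polynomial ELM also explodes.* For $d\ge2$ and large $m$, the estimator of [3, Th. 1] is almost surely least squares over $\mathcal P_s$ with $s=[m^{1/(2r+d)}]$. Let the inputs be uniform on the cube and $r<d/2$. Take $\tau=1/(2r+d)$ in Lemma 6. The estimator reproduces the resulting $P$ exactly, so by (3) its untruncated risk is w.h.p. at least $\exp(m^c)$.

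3) *Other regularizations obey the same lower bounds.* Those proofs use only linearity, (1), and (2). These also hold when the eigenvalues of $H^TH/(mn)$ below $\lambda$ are discarded, and for the corresponding gradient flow stopped at time $1/\lambda$.

4) *Cross validation does not help when $D>2r+d$.* Suppose that $y$ has a bounded conditional density. Some column of $S$ has norm at least $\|S\|/\sqrt m$. Conditioning on the other labels shows that $\|f_{n,\lambda}-f_\rho\|_\rho\le1$ has probability at most $C\sqrt m/\|S\|$. By (10) and a union bound, no selection among polynomially many prescribed pairs $(n,\lambda)$ improves the exponent $2r/D$.

## V. How Large Must the Random Weights Be?

In this section $\sigma$ is the sigmoid, $\rho_X$ is uniform on $X$, and $(w,b)$ is uniform on $[-R,R]^{d+1}$, where $R=m^\vartheta$ and $\vartheta>0$. We use that $\sigma$ is holomorphic and bounded on $\{|\operatorname{Im}z|\le1+|\operatorname{Re}z|\}$.

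*Lemma 7:* Let $K=m^\kappa$ with $\kappa>0$. W.h.p. the following holds for all $n\ge(RK)^d\log^2m$. Let $G(x)=\int e^{i\xi\cdot x}d\omega(\xi)$ be real, where $\omega$ is supported in $|\xi|\le RK$ and $\|\omega\|\le1$. Then some $\alpha$ satisfies $\|g_\alpha-G\|_X\le e^{-K}$ and $|\alpha|_*\le e^{CK}$.

*Proof:* Let $\Gamma=\{(w,b):|w|=R/(8d),\ |b|\le R/2\}$. For $\beta_0=(w_0,b_0)\in\Gamma$, consider the tube of parameters
$$\beta=(1+u_0)\beta_0+u',\qquad u'\perp\beta_0,$$
where $u_0$ and the orthonormal coordinates of $u'$ lie in $[-c_0,c_0]$, with $c_0$ a small constant. Each tube has probability at least $cR^{-d}$, and $CR^d$ tubes cover $\Gamma$. As a function of $(u_0,u')$, the node is holomorphic and bounded in a fixed complex neighborhood of this cube, uniformly in $R$ and $x\in X$.

On $X$, use the coordinate $t=w_0\cdot x+b_0\in[-R,R]$ and orthonormal coordinates $z$ perpendicular to $w_0$. A node from the tube has the form $\sigma(a_1t+a_2\cdot z+a_3)$, with $1/2\le a_1\le2$ and $|a_2|,|a_3|\le Cc_0$. Split the range of $t$ into $[-1,1]$ and $O(\log R)$ dyadic intervals. After each interval is rescaled, Lemma 2a) applies with fixed constants. So, for any fixed $a$, all nodes from the tube are within $e^{-aK}$ of one space of dimension $N=O(K^d\log R)$.

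Take a batch of $\lceil(RK)^d\log^2m\rceil$ neurons. Except with probability $O(R^de^{-cK})$, every tube receives $20N$ of them, and these are good in the sense of the proof of Lemma 3. Suppose that $\|\nu\|=1$ and $|F_\nu(\beta_i)|\le e^{-aK}$ throughout the batch. The argument for (7), applied in each tube, and Cauchy's estimate give
$$|F_\nu|+|\partial_bF_\nu|\le Ce^{-caK}\quad\text{on }\Gamma.$$

Fix $|w|=R/(8d)$, so that $|w\cdot x|\le R/8$ on $X$. In the variable $\zeta=e^{R/2-1-b}$, the function $F_\nu(w,b)$ is holomorphic and bounded for $|\zeta|<3$. It is at most $Ce^{-caK}$ on $[1/e,1]$. By the two-constants theorem, its derivative is at most $Ce^{-caK}$ on $[0,1]$, with a smaller $c$. Negative $b$ is treated in the same way. Hence
$$\int_{\mathbf R}|\partial_bF_\nu(w,b)|\,db\le CRe^{-caK}.$$
On the other hand,
$$\int_{\mathbf R}\partial_bF_\nu(w,b)e^{-itb}\,db=\frac{\pi t}{\sinh\pi t}\int e^{itw\cdot x}\,d\nu(x).$$
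Take $|t|\le8dK$ and $a$ large. We get $|\int e^{i\xi\cdot x}d\nu|\le e^{-K}$ for all $|\xi|\le RK$, and so $|\int G\,d\nu|\le e^{-K}$. The Hahn–Banach and averaging steps of Lemma 3 complete the proof. ∎

Let $\mathcal R^*(n,\lambda)$ be the supremum of $\mathcal R(n,\lambda)$ over all conditional laws of $y$ allowed in Section II whose regression function is $r$-smooth.

*Theorem 4:* Let $0<r<d/2$ and $0<\vartheta\le\vartheta^*:=\dfrac{d-2r}{d(2r+d)}$. Then
$$\inf_{n\ge1,\ \lambda\ge0}\mathcal R^*(n,\lambda)=m^{-r(\vartheta+1/d)+o(1)}.$$
Thus the minimax exponent is attained at $\vartheta=\vartheta^*$ and at no smaller $\vartheta$.

*Proof:* Put $\tau_0=(\vartheta+1/d)/2$, so that $\vartheta<\tau_0\le1/(2r+d)$. Divide $X$ into $\lceil R\rceil^d$ equal cubes, and let $W_k$ be the space of piecewise polynomials of degree $k$ on them. Its dimension is at most $C(Rk)^d$, and $\|p\|_\infty^2\le C(Rk^2)^d\|p\|_\rho^2$ on $W_k$. Every node is holomorphic and bounded on $X_{c/R}$. By Lemma 2a),
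$$\operatorname{dist}_X(g_\alpha,W_k)\le Ce^{-ck}|\alpha|_*. \tag{11}$$

*Upper bound.* Fix $\tau\in(\vartheta,\tau_0)$, and take
$$K=m^{\tau-\vartheta},\qquad n=\lceil m^{\tau d}\log^2m\rceil,\qquad\lambda=e^{-K\log m}.$$
Cut off $f_\rho$ outside a neighborhood of $X$ and apply a smooth low-pass filter at frequency $RK=m^\tau$. The result has error $Cm^{-r\tau}$ on $X$, and its Fourier transform has $L^1$ norm at most $m^C$. By Lemma 7, some $\alpha$ has $\|g_\alpha-f_\rho\|_X\le Cm^{-r\tau}$ and $|\alpha|_*\le e^{CK}$.

The matrix taking $\mathbf y$ to the fitted values is a contraction of rank at most $n$. Compare the noiseless fit with $\alpha$ in Step 3. This shows that the mean squared error on the sample has conditional expectation at most
$$Cm^{-2r\tau}+\lambda|\alpha|_*^2+M^2n/m\le Cm^{-2r\tau}.$$
By (1) and (11), $f_{n,\lambda}-g_\alpha$ is within $1/m$ of $W_k$ with $k=\lceil CK\log m\rceil$. Here $(Rk^2)^d=m^{d(2\tau-\vartheta)+o(1)}$ and $d(2\tau-\vartheta)<1$. So Lemma 1 applies to $W_k$, and $\mathcal R^*(n,\lambda)\le Cm^{-2r\tau}$ w.h.p.

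*Lower bound.* Fix $\tau_0<\tau'<\tau''<\tau<1/d$. Suppose first that $n<m^{\tau d}$ or $\lambda>\exp(-m^{\tau-\vartheta})$. By (1) and (11), all possible outputs are within $1/m$ of a space of dimension at most $Cm^{\tau d}$. The Kolmogorov $N$-width in $L^2$ of a Hölder ball of order $r$ is at least $cN^{-r/d}$ [26]. Hence $\mathcal R^*(n,\lambda)\ge cm^{-2r\tau}$.

In the remaining case we show that the risk explodes. Put $\ell(x)=\sum_i(x^{(i)}+1)$ and $h=m^{-1/d}/\log m$. W.h.p. $\ell(x_j)\ge h$ for all $j$. Let $\psi(t)=(\sin t/t)^2$, let $T_k$ be the Chebyshev polynomial of degree $k=\lceil m^{\tau'-\vartheta}\rceil$, and define
$$G(x)=T_k\Big(\frac{\psi(1+R(\ell(x)-h))}{\psi(1)}\Big).$$
Since $0\le\psi\le\psi(1)$ on $[1,\infty)$, we have $|G(x_j)|\le1$. The corner $\{\ell\le h/2\}$ has probability at least $m^{-2}$. Since $Rh\to0$ and $\psi'(1)<0$, on this corner
$$G\ge\tfrac12\exp\big(ck\sqrt{Rh}\big)=\exp\big(m^{\tau'-\tau_0+o(1)}\big).$$

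The Fourier measure of $G$ is supported in $|\xi|\le2\sqrt d\,kR$ and has total variation at most $C^k$. Lemma 7, with $K=m^{\tau''-\vartheta}$, gives $\|g_\alpha-G\|_X\le1$ and $|\alpha|_*\le e^{CK}$. Put $\mathbf u=H\alpha$, so that $|\mathbf u|\le2\sqrt m$. The proof of (8), on cubes of side $1/R$, gives
$$\|S\mathbf u-g_\alpha\|_X\le Ce^{CK}\big(\sqrt{m\lambda}+e^{-K_m/R}\big)^\theta\le1.$$
By (3), the risk is at least $\exp(m^c)$.

Letting $\tau$ tend to $\tau_0$ from each side proves the theorem. ∎

The exponent $\vartheta^*$ is strictly smaller than the classical bandwidth exponent $1/(2r+d)$. It vanishes at $r=d/2$, in agreement with Theorem 2.

## VI. Conclusion

We have determined when ELM generalizes in the form in which it is actually run. With analytic nodes and a fixed assignment: 1) its risk explodes at the width $m^{d/D}$, which is set by the input distribution and not by the rank of $H$; 2) it attains the minimax exponent exactly when $2r+d\ge D$, whether or not Tikhonov regularization is used; and 3) otherwise it can be repaired by truncating its output or, for the sigmoid on a cube, by enlarging the weight range by an explicit power of $m$.

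The results assume exact arithmetic and fixed dimension, and they are sharp up to factors $m^{o(1)}$. Several problems remain open. What are the exact logarithmic factors at the critical width? What replaces $\vartheta^*$ for other activations and input distributions? How does the critical width move toward $n=m$ as the dimension grows with the sample size?
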